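# How Spatially Adaptive Is Data Sparsity? Exact Learning Exponents for Periodic Kernel Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Free-knot splines can outperform smoothing splines because they place knots where the regression function is rough. The data sparsity constraint of Zhang, Liu and Wu (2016), an $L_1$ budget on kernel coefficients, was proposed as a form of knot selection for kernel methods. We determine how much of the free-knot advantage it delivers, by computing the exponent of its best convergence rate for individual targets. We work on the $p$-dimensional torus, with bounded responses, regular design and noise densities, and clipped fits.

For a Matérn kernel of order $k>p$, a fixed bandwidth and budgets up to $n^{k/p}\log^2n$, the exponent is $2\beta/(2\beta+p)$. Here $\beta$ is the Besov smoothness of the target along the line $1/q=1/2+\beta/(2k)$, assumed to be less than $k$. For the Laplacian kernel these budgets cover the whole solution path. For the Gaussian kernel, with bandwidth tuned over $(0,1]$ and a polynomially bounded budget, the same formula holds with the Sobolev smoothness of the target, whenever that is finite. In this case selecting data points never improves on the exponent of the squared norm penalty. Finally, a band-limited kernel of order $p/2$ reaches the free-knot line $1/q=1/2+\beta/p$ for $\beta<p/2$.

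**Keywords:** Besov space, kernel learning, knot selection, lower bounds, sparsity, spatial adaptivity

## 1. Introduction

Many regression functions are smooth on most of their domain and change abruptly in a few places. A method that smooths equally everywhere must then either blur the abrupt features or follow the noise elsewhere. Splines with selected knots avoid this difficulty, as does wavelet thresholding, and the gain is a power of the sample size (Donoho and Johnstone, 1998; DeVore, 1998). This property is called spatial adaptivity.

In a Reproducing Kernel Hilbert Space (RKHS), the fit is a combination of kernel functions centered at the observations. Zhang, Liu and Wu (2016) viewed these centers as knots. For quantile regression, they proposed to select them by bounding the $L_1$ norm of the coefficients. They proved the same asymptotic bound on the estimation error for this method and for the squared norm penalty, studied the approximation of step functions, and asked for a sharper, localized analysis.

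This leaves open the question behind their proposal: does selecting data points do for a kernel method what selecting knots does for a spline? Upper bounds cannot settle it. One needs the actual rate at a given target, under the most favorable tuning.

We find the exponent of this rate in a periodic model with bounded responses and regular densities. Measure smoothness by $\beta$ derivatives in $L_q$, so that a smaller $q$ tolerates more concentrated roughness. Up to arbitrarily small changes in the exponents, and for the tuning ranges of Section 2, the rate $n^{-2\beta/(2\beta+p)}$ is attained exactly when the target has the following smoothness.

| Method | Required $1/q$ | Range |
|---|---|---|
| Squared norm, fixed Matérn kernel of order $k>p$ | $1/2$ | $\beta<k/2$ |
| Data sparsity, Gaussian kernel with tuned bandwidth | $1/2$ | $\beta<\infty$ |
| Data sparsity, fixed Matérn kernel of order $k>p$ | $1/2+\beta/(2k)$ | $\beta<k$ |

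Free knots and wavelet thresholding correspond to $1/q=1/2+\beta/p$. On this scale, the Gaussian kernel delivers none of their advantage, and a Matérn kernel delivers the fraction $p/(2k)$, which is less than one half. We also show that a band-limited kernel of order $p/2$ delivers all of it for $\beta<p/2$, with no change to the linear program.

The lower bounds are our main contribution. They concern a single target and hold simultaneously over the tuning parameters. For the Gaussian kernel the mechanism is as follows. A narrow kernel needs knots throughout the region where the target differs from the intercept. Optimality forces a smoothed field of residual signs to have the same magnitude at all of these knots. The noise has no such regularity, so the fit must absorb it.

In the learning theory literature, Xiao and Zhou (2010) and Shi et al. (2011) gave upper bounds for $L_1$ coefficient regularization. Eberts and Steinwart (2013) obtained essentially optimal Sobolev rates for the squared norm penalty with Gaussian kernels. In one dimension, total variation penalties are well understood on the classes that they define (Koenker et al., 1994; Mammen and van de Geer, 1997; Madrid Padilla and Chatterjee, 2022), which corresponds to our endpoint $\beta=k$. Describing all targets at which a method attains a given rate is the maxiset approach of Cohen et al. (2001). Interpolation spaces appear in the Lasso upper bounds of Massart and Meynet (2010), and in the deterministic direct and converse theorems of Miller and Hohage (2021) for sequence spaces. Our approximation lemma is of the latter kind.

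In approximation theory, DeVore and Ron (2010) studied adaptive centers for finitely smooth kernels, and Hangelbroek and Ron (2010) did so for Gaussians of varying widths. Mhaskar (2004) proved converse theorems for Gaussian networks with separated centers. These works do not determine the risk of an estimator computed from noisy data.

Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 treats tuning, and Section 5 lists what remains open. The proofs are in the appendices.

## 2. Methodology

We observe independent copies $(x_i,y_i)$, $i=1,\dots,n$, of $(X,Y)$, where $X$ lies in the torus $\mathbb T=\mathbb R^p/\mathbb Z^p$. Fix $\tau\in(0,1)$. Let $f_*(x)$ be the conditional $\tau$-quantile of $Y$, let $\varepsilon=Y-f_*(X)$, and let $\rho_\tau(u)=u(\tau-1\{u\le0\})$ be the check loss. The following is assumed throughout.

**Assumption A:** There are constants $B$ and $c_0$ such that $|Y|\le B$ and the density of $X$ lies in $[1/c_0,c_0]$. For every $x$, the conditional density of $\varepsilon$ is at most $c_0$ everywhere and at least $1/c_0$ on $[-1/c_0,1/c_0]$.

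Write $R_n(f)=n^{-1}\sum_i\rho_\tau(y_i-f(x_i))$. Given a kernel $K(x-x')$ and a budget $s$, the data sparsity method solves

$$\min R_n(f)\quad\text{subject to}\quad f=b+\sum_{j=1}^n\alpha_jK(\cdot-x_j),\qquad |b|+\sum_{j=1}^n|\alpha_j|\le s.\tag{1}$$

A *knot* is a point $x_j$ with $\alpha_j\neq0$. With $\mathcal H$ the RKHS of $K$, the squared norm method solves

$$\min R_n(f)\quad\text{subject to}\quad f=b+f',\qquad b^2+\|f'\|_{\mathcal H}^2\le s^2.\tag{2}$$

These are problems (5) and (6) of Zhang, Liu and Wu (2016). Any minimizer is called a *fit* and denoted by $\hat f$.

Let $\bar f$ be $f$ clipped to $[-B,B]$. We measure accuracy by

$$e(f)=E\rho_\tau(Y-\bar f(X))-E\rho_\tau(Y-f_*(X)).$$

We write $\lesssim$ and $\asymp$ for inequality and equivalence up to constants, and "whp" for "with probability tending to one". Assumption A gives $|f_*|\le B-1/c_0$, and therefore

$$|\bar f-f_*|\asymp d_f:=\min(1,|f-f_*|),\qquad e(f)\asymp D(f):=\int_{\mathbb T}d_f^2.\tag{3}$$

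Put $L=\log n$ and $N=\lfloor n^{1/p}/L^2\rfloor$. We consider three kernels, each with a tuning range.

- **Matérn kernel of order $k>p$.** Its Fourier coefficients are proportional to $(1+4\pi^2\sigma^2|\xi|^2)^{-k/2}$, $\xi\in\mathbb Z^p$, with $\sigma$ fixed. The case $k=p+1$ is the periodized Laplacian kernel $e^{-|x|/\sigma}$. The range is $s\le n^{a/p}L^2$, where $a=k$ for (1) and $a=k/2$ for (2).
- **Gaussian kernel.** Here $K(x)=\sum_{z\in\mathbb Z^p}e^{-|x+z|^2/\sigma^2}$. The range is $0<\sigma\le1$ and $s\le n^A$, for an arbitrary fixed $A\ge1$.
- **Band-limited kernel of order $k\in[p/2,p]$.** Here $K(x)=\sum_{|\xi|\le N}(1+4\pi^2|\xi|^2)^{-k/2}e^{2\pi i\xi\cdot x}$. The range is $s\le n$.

The *learning exponent* of a method at a given distribution is the supremum of all $\gamma>0$ such that, whp, some fit in the tuning range has $e(\hat f)\le n^{-\gamma}$. Empty suprema are zero. We denote the exponent by $\Gamma_1$ for (1) and by $\Gamma_2$ for (2). No tuning rule within the range can exceed it, even one that knows $f_*$.

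## 3. Statistical Theory

We first introduce the smoothness scale. Let $\Delta_u^M$ be the difference operator of order $M$ and step $u$. For $1\le q<\infty$, the Besov space $B_q^\beta=B^\beta_{q,\infty}$ consists of the $f\in L_q$ with $\|\Delta_u^Mf\|_q\lesssim|u|^\beta$. Any integer $M>\beta$ gives the same space. For $0<k\le\infty$, define

$$\beta_k=\sup\Big\{\beta\in(0,k):\ f_*\in B_q^\beta\ \text{ for }\ \frac1q=\frac12+\frac{\beta}{2k}\Big\},\qquad \gamma(\beta)=\frac{2\beta}{2\beta+p},$$

with $\gamma(\infty)=1$. Thus $\beta_\infty$ is the usual Sobolev smoothness of $f_*$.

### 3.1 Matérn and Laplacian Kernels

**Theorem 1** *For the Matérn kernel of order $k>p$:*

*(i) $\Gamma_1\ge\gamma(\beta_k)$, with equality if $\beta_k<k$.*

*(ii) $\Gamma_2\ge\gamma(\min(\beta_\infty,k/2))$, with equality if $\beta_\infty<k/2$.*

The proof identifies the error along the entire overfitting part of the range. To treat both methods together, let $\beta_*=\beta_k$ for (1) and $\beta_*=\min(\beta_\infty,k/2)$ for (2). Define

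$$\nu(s)=\big(s^{p/a}/n\big)^{2a/(2a+p)},\qquad \kappa(\beta)=\frac{a-\beta}{2\beta+p}.$$

Note that $\nu(n^{\kappa(\beta)})=n^{-\gamma(\beta)}$.

**Proposition 2** *Consider either method with the Matérn kernel. Let $0<\beta<\beta_*$ and $\delta>0$. Whp, all fits with $n^{\kappa(\beta)}\le s\le n^{a/p}L^2$ satisfy*

$$n^{-\delta}\nu(s)\le e(\hat f)\le n^{\delta}\nu(s).$$

For the Laplacian kernel, in every dimension, the upper limit on $s$ excludes no part of the solution path.

**Proposition 3** *If $p<k\le2p$, then whp both methods interpolate the data at the budget $s=n^{a/p}L^2$.*

**Remark 4** The embeddings $B_2^\beta\subset B_q^\beta\subset B_2^{\beta-p(1/q-1/2)}$ for $q\le2$ give

$$\min(\beta_\infty,k)\le\beta_k\le\frac{2k}{2k-p}\,\beta_\infty.$$

When $\beta_k<k$, data selection therefore multiplies the effective smoothness by less than two. The possible gain shrinks as the kernel becomes smoother.

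### 3.2 The Gaussian Kernel

For the Gaussian kernel the gain disappears, even though the bandwidth may be tuned.

**Theorem 5** *For the Gaussian kernel, both $\Gamma_1$ and $\Gamma_2$ are at least $\gamma(\beta_\infty)$. If $\beta_\infty<\infty$, then*

$$\Gamma_1=\gamma(\beta_\infty)\le\Gamma_2.$$

One might hope to resolve sharp features with a small bandwidth, and rely on sparsity to suppress the variance elsewhere. The next result shows that no polynomial budget achieves this.

**Proposition 6** *Suppose that $f_*$ is not almost everywhere constant, and let $\kappa_0,\delta>0$. Whp, all fits of (1) with the Gaussian kernel, $\sigma\le n^{-\kappa_0}$ and $s\le n^A$ satisfy*

$$e(\hat f)\ge\frac{n^{-\delta}}{\max(1,n\sigma^p)}.$$

Up to the factor $n^{-\delta}$, this is the variance of a local average with bandwidth $\sigma$.

### 3.3 Kernels of Lower Order

The line defining $\beta_k$ coincides with the free-knot line at $k=p/2$. A Matérn kernel of that order is unbounded, but removing its high frequencies resolves the problem.

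**Theorem 7** *For the band-limited kernel of order $k\in[p/2,p]$, we have $\Gamma_1\ge\gamma(\beta_k)$.*

### 3.4 An Illustrative Example: Step Functions

**Corollary 8** *Suppose that $f_*$ has bounded variation, takes finitely many values, and is not almost everywhere constant. Then $\beta_\infty=1/2$, and $\beta_k=k/(2k-1)$ for $k\ge1$. The learning exponents are as follows.*

| Method | General $p$ | $p=1$ | $p=2$ |
|---|---|---|---|
| Squared norm, Laplacian | $1/(p+1)$ | $1/2$ | $1/3$ |
| Data sparsity, Gaussian | $1/(p+1)$ | $1/2$ | $1/3$ |
| Data sparsity, Laplacian | $(2p+2)/(2p^2+3p+2)$ | $4/7$ | $3/8$ |
| Data sparsity, band-limited, $k=\max(1,p/2)$ | $\ge\min(2/3,1/p)$ | $\ge2/3$ | $\ge1/2$ |

*The last row holds for every $f_*$ of bounded variation.*

The value $\min(2/3,1/p)$ is the minimax exponent for bounded functions of bounded variation in Gaussian white noise (del Álamo et al., 2021).

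## 4. Tuning Procedure

The rates guaranteed by Theorems 1, 5 and 7 do not require knowledge of $f_*$. Their proofs apply to every minimizer at suitable deterministic parameters. The budget $s$, and $1/\sigma$ for the Gaussian kernel, can be taken to be powers of two between $1$ and a fixed power of $n$. Hence $O(L^2)$ candidates suffice.

Fit these candidates on half of the data, and select the one with the smallest clipped loss on the other half. By (3), the excess loss of a candidate $f$ has variance $O(e(f))$. Bernstein's inequality and a union bound show that, whp, each validation excess loss is within $e(f)/2+O(L/n)$ of $e(f)$. The error of the selected fit is therefore at most three times the best error, plus $O(L/n)$.

## 5. Discussion

In the model studied here, the kernel determines how far the analogy between data selection and knot selection goes. With the Gaussian kernel, the constraint gives no better exponent than the squared norm at any target of finite smoothness. With the Laplacian kernel, it improves the rate at step functions by a power of $n$.

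Our results have several limits. We identify exponents, not logarithmic factors or constants. The upper bounds on the learning exponents are proved along a subsequence of sample sizes, whereas Propositions 2 and 6 hold along the full sequence. We do not treat boundaries, a shrinking Matérn bandwidth, or superpolynomial Gaussian budgets. When $\beta_k=k$, which includes finite kernel expansions, Theorem 1 gives only a lower bound on $\Gamma_1$.

## Appendix A. Preliminaries

Constants may depend on all fixed quantities, but not on $n$, $s$ or the Gaussian bandwidth. We take $n$ large throughout. We write $P_n$ and $P$ for the empirical and population means, and $\|\mu\|_1$ for the total variation of a measure. A trigonometric polynomial has degree $R$ if its spectrum lies in $|\xi|\le R$.

Fix a smooth even $\chi$ that equals $1$ on $|\xi|\le1$ and $0$ on $|\xi|\ge2$. Let $V_j$ be the Fourier multiplier $\chi(2^{-j}\xi)$, and put $\Pi_0=V_0$ and $\Pi_j=V_j-V_{j-1}$. Let $\Lambda^t$ be the multiplier $(1+4\pi^2\sigma^2|\xi|^2)^{t/2}$, for fixed $\sigma$. We use three standard facts (Schmeisser and Triebel, 1987, Chapter 3; Edmunds and Triebel, 1996, Section 3.3).

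- **(F1)** The norm of $B_q^\beta$ is equivalent to $\sup_j2^{j\beta}\|\Pi_jg\|_q$.
- **(F2)** The convolution kernel of $V_j$ is bounded by $C2^{jp}(1+2^j|x|)^{-p-1}$. For real $t$, that of $\Lambda^t\Pi_j$ has $L_1$ norm $O(2^{jt})$.
- **(F3)** The unit ball of $B_q^t$ has log covering number $O(\eta^{-p/t})$ at radius $\eta$. This holds in the supremum norm if $t>p/q$, and in $L_2$ if $q=1$ and $t>p/2$.

The first lemma moves arbitrary centers to the observations. It uses the norming set argument of Jetter et al. (1999).

**Lemma 9** *The following hold outside an event of probability $O(e^{-cL^2})$.*

*(i) For every finite signed measure $\mu$ there is a measure $\alpha$ on $\{x_1,\dots,x_n\}$ with $\|\alpha\|_1\le2\|\mu\|_1$ and the same Fourier coefficients for $|\xi|\le N$.*

*(ii) For $q\in\{1,2\}$, every trigonometric polynomial $T$ of degree $R$ satisfies $P_n|T|^q\lesssim(1+R/N)^p\|T\|_q^q$.*

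**Proof of Lemma 9:** By Chernoff's bound, outside such an event every point is within $1/(4\pi N)$ of an observation, and every ball of radius $1/N$ contains $O(nN^{-p})$ observations.

For real $T$ of degree $N$, Bernstein's inequality $|\nabla T|\le2\pi N\|T\|_\infty$ gives $\|T\|_\infty\le2\max_i|T(x_i)|$. So the functional $(T(x_i))_i\mapsto\int T\,d\mu$ is well defined, with norm at most $2\|\mu\|_1$. Its Hahn–Banach extension to $\ell_\infty^n$ is $\alpha$.

For (ii), take the least $j$ with $2^j\ge\max(R,N)$. Then $T=V_jT$, so (F2) and Jensen's inequality give

$$|T(x)|^q\lesssim2^{jp}\int(1+N|x-z|)^{-p-1}|T(z)|^q\,dz.$$

Now use $\sup_zP_n(1+N|\cdot-z|)^{-p-1}\lesssim N^{-p}$. □

Let $\ell_g(x,y)=\rho_\tau(y-\bar g(x))-\rho_\tau(y-f_*(x))$. The loss is 1-Lipschitz and clipping cannot increase it, so

$$|\ell_g|\lesssim d_g,\qquad|\ell_g-\ell_{g'}|\le|g-g'|,\qquad P\ell_g=e(g)\ge0,\qquad P_n\ell_g\le R_n(g)-R_n(f_*).\tag{4}$$

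For a deterministic class $\mathcal G$, put $Z_{\mathcal G}(r)=\sup\{|(P_n-P)\ell_g|:g\in\mathcal G,\ D(g)\le r\}$.

**Lemma 10** *Let $r_0\ge1/n$ and $c>0$. Suppose that $EZ_{\mathcal G}(r)\lesssim n^{-c}r$ for $r_0\le r\le1$. With probability $1-O(n^{-c/2})$, all $g\in\mathcal G$ satisfy $D(g)\lesssim\max\{r_0,\,R_n(g)-R_n(f_*)\}$.*

**Proof of Lemma 10:** Choose $c'>0$ with $e\ge c'D$. By Markov's inequality, with the stated probability $Z_{\mathcal G}(r)\le c'r/4$ for all $r=2^{-j}\in[r_0,1]$. If $D(g)>r_0$, choose such an $r$ with $r/2<D(g)\le r$. Then $c'D(g)\le P_n\ell_g+c'D(g)/2$, and (4) applies. □

We record two more elementary tools. With $\psi=\tau-1\{\varepsilon\le0\}$, we have $E(\psi\mid X)=0$ and

$$\rho_\tau(\varepsilon-t)-\rho_\tau(\varepsilon)\le-t\psi+|t|1\{|\varepsilon|\le|t|\}.$$

Hence, for deterministic $g$ and $h$, and any possibly random $w$ with $|w|\le h$,

$$R_n(g+w)-R_n(f_*)\le-P_n(\psi w)+\Xi,\qquad \Xi\ge0,\qquad E\Xi\lesssim\|g-f_*\|_2^2+h^2+1/n.\tag{5}$$

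Indeed, take $\Xi=|P_n\psi(g-f_*)|+P_n(v1\{|\varepsilon|\le v\})$ with $v=|g-f_*|+h$.

Next, for any function $g$,

$$|\Delta_u^Mf_*(x)|\lesssim|\Delta_u^Mg(x)|+\sum_{j=0}^Md_g(x+ju),\tag{6}$$

$$d_g(x)\lesssim|\Delta_u^Mg(x)|+|\Delta_u^Mf_*(x)|+\sum_{j=1}^Md_g(x+ju).\tag{7}$$

Each is trivial if a term of its sum equals one, and follows from the triangle inequality otherwise. We denote by $\zeta_t(x)$ the average of $|\Delta_u^Mf_*(x)|$ over $|u|\le t$.

## Appendix B. Proofs of Theorem 1 and Proposition 2

We first relate $\beta_*$ to approximation under a budget. We then show that any excess budget lowers the training loss by more than an accurate function could.

Let $(a,q_0)=(k,1)$ for (1) and $(a,q_0)=(k/2,2)$ for (2). In both cases $a>p/q_0$ and $\omega:=p/(2a)<1$. Also $\nu(s)^{1+\omega}=s^{2\omega}/n$. Fix an integer $M>a$.

Define $J(g)=c\|\Lambda^ag\|_{q_0}$, with $c$ so small that every function feasible at budget $s$ has $J\le s$. By (F1) and (F2),

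$$\|g\|_{B^a_{q_0}}\lesssim J(g)\lesssim\sum_j2^{ja}\|\Pi_jg\|_{q_0},\qquad J(V_jg)\lesssim2^{ja}\|g\|_{q_0}.\tag{8}$$

**Lemma 11** *(i) If $0<\beta<\beta_*$, then for all small $t$ there is a trigonometric polynomial $g$ with $J(g)\le t^{\beta-a}$ and $\|g-f_*\|_2^2\le t^{2\beta}$.*

*(ii) If $\beta_*<\beta<a$, there are arbitrarily small $t$ for which $J(g)\le t^{\beta-a}$ implies $D(g)>t^{2\beta}$.*

**Proof of Lemma 11:** In (i), we may increase $\beta$ to a value below $a$ at which $f_*$ belongs to the relevant Besov space. It then suffices to prove the bounds up to powers of $\log(1/t)$. For method (2), take $g=V_jf_*$ with $2^{-j}\asymp t$.

For method (1), let $q=2k/(k+\beta)\in(1,2)$, and put

$$f_j=\Pi_jf_*,\qquad \lambda_j=2^{jk}t^{k+\beta},\qquad g_j=f_j1\{|f_j|>\lambda_j\}.$$

Since $\|f_j\|_q^q\lesssim2^{-j\beta q}$ and $q(k+\beta)=2k$,

$$2^{jk}\|g_j\|_1\lesssim2^{jk-j\beta q}\lambda_j^{1-q}=t^{\beta-k},\qquad\|f_j-g_j\|_2^2\lesssim2^{-j\beta q}\lambda_j^{2-q}=t^{2\beta}.$$

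The $f_j$ are uniformly bounded, so we also have

$$\|f_j\|_2^2\lesssim2^{-j\beta q}.\tag{9}$$

Take $g=\sum_{j\le j_1}V_{j+1}g_j$, with $j_1$ a large multiple of $\log(1/t)$. Since $V_{j+1}f_j=f_j$, these bounds and (8) prove (i).

Suppose that (ii) fails. Then for all small $t$ some $g$ has $J(g)\le t^{\beta-a}$ and $D(g)\le t^{2\beta}$. For method (2), use (6) and (8) with $t=|u|$. This gives $\|\Delta_u^Mf_*\|_2\lesssim|u|^\beta$, a contradiction.

For method (1), (6), (8) and Markov's inequality give

$$\big|\{|\Delta_u^Mf_*|>y\}\big|\lesssim|u|^kt^{\beta-k}/y+t^{2\beta}/y^2.$$

Only $y\le2^MB$ matters, so for small $u$ we may take $t^{k+\beta}=y|u|^k$. The right side is then $2|u|^{\beta q}y^{-q}$. Let $\beta'\in(\beta_*,\beta)$ and $q'=2k/(k+\beta')>q$. Integration in $y$ yields

$$\|\Delta_u^Mf_*\|_{q'}^{q'}\lesssim|u|^{\beta q}\le|u|^{\beta'q'}.$$

This contradicts $\beta'>\beta_k$. □

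Write $Z_s$ for $Z_{\mathcal G}$ with $\mathcal G=\{g:J(g)\le s\}$.

**Lemma 12** *For $s\ge1$, $0<r\le1$ and $\nu=\nu(s)$,*

$$EZ_s(r)\lesssim\nu\big\{(r/\nu)^{(1-\omega)/2}+(\nu^2/r)^{\omega/2}\big\}.$$

**Proof of Lemma 12:** For $\eta=1,1/2,1/4,\dots$, take supremum norm $\eta$-nets of $\{J\le s,\ D\le r\}$ that lie inside this set. By (8) and (F3), their log cardinalities are $O(H_\eta)$, where $H_\eta=(s/\eta)^{2\omega}$.

Chain $\ell_g$ along these nets, starting from zero. By (4), a link at level $\eta$ has supremum norm $O(\eta)$ and second moment $O(r)$. Use Hoeffding's maximal inequality for $\eta\le\sqrt r$, and Bernstein's for $\eta>\sqrt r$:

$$EZ_s(r)\lesssim\sum_{\eta\le\sqrt r}\eta\sqrt{H_\eta/n}+\sum_{\eta>\sqrt r}\Big(\sqrt{rH_\eta/n}+\eta H_\eta/n\Big).$$

Now $H_\eta/n=\nu^{1+\omega}\eta^{-2\omega}$ and $\eta^{1-2\omega}\le\eta^{-\omega}$. Summing the geometric series gives the claim. □

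Let $G(s)=R_n(f_*)-R_n(\hat f)$ be the training gain at budget $s$. It is nondecreasing in $s$.

**Lemma 13** *Let $0<\beta<\beta_*$, $\kappa(\beta)<\kappa_1<a/p$ and $\eta>0$. Whp, $G(s)\gtrsim n^{-\eta}\nu(s)$ for all $s\in[n^{\kappa(\beta)},n^{\kappa_1}]$.*

**Proof of Lemma 13:** We may assume that $\eta$ is small. By monotonicity and a union bound over a dyadic grid, it suffices to treat one $s$ with polynomially small failure probability. In this range, $\nu=\nu(s)$ lies between $n^{c-1}$ and $n^{-c}$ for some $c>0$.

Apply Lemma 11(i) with some $\beta'\in(\beta,\beta_*)$ and $t=n^{-1/(2\beta'+p)}$. For small $\eta$, we obtain a deterministic $g$ with

$$J(g)\le n^{\kappa(\beta')}\le n^{-\eta}s,\qquad\|g-f_*\|_2^2\le n^{-\gamma(\beta')}\le n^{-2\eta}\nu.$$

Partition $\mathbb T$ into $m^p$ equal cubes, where $m=\lceil(n\nu)^{1/p}\rceil$. Then $\sqrt\nu\,m^a\asymp s$. In each cube $Q$, place a rescaled copy $\phi_Q$ of a fixed smooth bump with values in $[0,1]$. Define

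$$S_Q=\sum_i\psi_i\phi_Q(x_i),\qquad h=n^{-\eta}\sqrt\nu,\qquad w=h\sum_Q\operatorname{sign}(S_Q)\phi_Q.$$

We have $\|\Pi_jw\|_\infty\lesssim h\min(1,m2^{-j})^M$. So (8) gives $J(w)\lesssim hm^a\lesssim n^{-\eta}s$.

Since $ES_Q^2\asymp1/\nu$ and $ES_Q^4\lesssim1/\nu^2$, Hölder's inequality gives $E\sum_Q|S_Q|\gtrsim n\sqrt\nu$. By the Efron–Stein inequality, this sum has variance $O(n)$. Hence $P_n(\psi w)\gtrsim n^{-\eta}\nu$, except with probability $O(1/(n\nu))$. In (5) we have $E\Xi\lesssim n^{-2\eta}\nu$. Outside a further event of probability $O(n^{-\eta})$, it follows that

$$R_n(f_*)-R_n(g+w)\gtrsim n^{-\eta}\nu.$$

For method (2), $g+w$ is feasible and we are done. For method (1), write $g+w=K*\mu$ with $\|\mu\|_1\lesssim n^{-\eta}s$, and take $\alpha$ from Lemma 9(i). Then $K*\alpha$ is feasible. By Lemma 9(ii) and (F2),

$$P_n|K*(\alpha-\mu)|\lesssim\|\mu\|_1\sum_{2^{j+1}>N}(2^j/N)^p\,2^{-jk}\lesssim n^{-\eta}sN^{-k}.$$

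Finally, $sN^{-k}\lesssim L^{2k}\nu^{(1+\omega)/(2\omega)}=o(\nu)$. So replacing $\mu$ by $\alpha$ preserves the gain. □

**Proof of Proposition 2:** By (3), it suffices to bound $D(\hat f)$.

*Step 1: budgets up to $n^{\kappa_1}$, for any fixed $\kappa_1\in(\kappa(\beta),a/p)$.* In this step we may decrease $\delta$ so that $\nu(2n^{\kappa_1})\le n^{-2\delta}$. Let $s'\in[s,2s)$ be a power of two. Only $O(L)$ such values occur.

For the upper bound, Lemma 12 verifies the hypothesis of Lemma 10 with $r_0=n^{\delta/2}\nu(s')$. Lemma 13 gives $G(s)\ge0$. Hence $D(\hat f)\lesssim n^{\delta/2}\nu(s)$.

For the lower bound, put $r=n^{-\delta}\nu(s')$ and $\delta'=\delta\min(\omega,1-\omega)/2$. Lemma 12 gives $EZ_{s'}(r)\lesssim n^{-\delta'}\nu(s')$. So whp $Z_{s'}(r)\le n^{-\delta'/2}\nu(s')$ for all $s'$. If $D(\hat f)\le r$, then (4) gives

$$G(s)\le-P_n\ell_{\hat f}\le(P-P_n)\ell_{\hat f}\le n^{-\delta'/2}\nu(s').$$

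This contradicts Lemma 13 with $\eta<\delta'/2$.

*Step 2: the largest budgets.* Suppose that $s\le n^{a/p}L^2$ and $D(\hat f)\le n^{-\delta/2}$. Put $\theta=\delta/(8p)$ and $t=n^{-\theta}/N$. For $|u|\le t$, Lemma 9(ii), (8) and Bernstein's inequality for trigonometric polynomials give

$$P_n|\Delta_u^M\hat f|\lesssim s\sum_j(1+2^j/N)^{p/q_0}\,2^{-ja}\min(1,2^jt)^M\lesssim s\,t^a(tN)^{-p/q_0}\le L^Cn^{-\theta(a-p/q_0)}.$$

Average (7) over $|u|\le t$ and over the observations. Every ball of radius $Mt$ has empirical mass $O(N^{-p})$, so

$$G(s)\lesssim P_nd_{\hat f}\lesssim L^Cn^{-\theta(a-p/q_0)}+P_n\zeta_t+n^{\theta p}D(\hat f)^{1/2}.$$

Since $\beta<\beta_*$, we have $EP_n\zeta_t\lesssim t^\beta$. Thus there is $\delta_0>0$, not depending on $\kappa_1$, such that whp every such fit has $G(s)\le n^{-\delta_0}$.

Choose $\kappa_1$ so close to $a/p$ that $\nu(n^{\kappa_1})\ge n^{-\min(\delta,\delta_0)/2}$. Lemma 13 with $\eta<\delta_0/2$ gives $G(s)>n^{-\delta_0}$ for all $s\ge n^{\kappa_1}$. Hence $n^{-\delta/2}<D(\hat f)\le1$ for $n^{\kappa_1}\le s\le n^{a/p}L^2$. On this range $n^{-\delta/2}\le\nu(s)\le L^C$, which completes the proof. ■

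**Proof of Theorem 1:** Taking $s=n^{\kappa(\beta)}$ in Proposition 2 and letting $\beta\uparrow\beta_*$ shows that the exponent is at least $\gamma(\beta_*)$. This is trivial if $\beta_*=0$.

For the converse, suppose that $0<\beta_*<a$, and choose $0<\beta'<\beta_*<\beta''<a$. By Proposition 2, whp all fits in the tuning range with $s\ge n^{\kappa(\beta')}$ have $e(\hat f)\ge n^{-\gamma(\beta_*)}$.

Let $t\to0$ along the values given by Lemma 11(ii) for $\beta''$, and set $n=\lfloor t^{(\beta''-a)/\kappa(\beta')}\rfloor$. For these $n$, every fit with $s\le n^{\kappa(\beta')}$ has $J(\hat f)\le t^{\beta''-a}$. Therefore

$$D(\hat f)>t^{2\beta''}\asymp n^{-2\beta''\kappa(\beta')/(a-\beta'')}.$$

As $\beta'$ and $\beta''$ tend to $\beta_*$, the quantity $2\beta''\kappa(\beta')/(a-\beta'')$ tends to $\gamma(\beta_*)$. So the learning exponent is at most $\gamma(\beta_*)$.

If $\beta_*=0$, use the last argument with $a/p+1$ in place of $\kappa(\beta')$. It then covers the whole tuning range, and we let $\beta''\downarrow0$. ■

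## Appendix C. Proof of Proposition 3

We use disjoint bumps, as in Rakhlin and Zhai (2019). Let $r_i$ be half the distance from $x_i$ to its nearest neighbor, capped at $1/4$. Let $\phi$ be smooth and supported in the unit ball, with $\phi(0)=1$. For integers $m\ge0$, disjointness of the supports gives

$$\Big\|\sum_iv_i\phi\big((\cdot-x_i)/r_i\big)\Big\|_{H^m}^2\lesssim\sum_iv_i^2r_i^{p-2m}.$$

By interpolation this also holds for $m=k/2$, where the Sobolev norm is equivalent to that of $\mathcal H$.

The Gram matrix $\mathbf K$ is almost surely invertible, and $v^T\mathbf K^{-1}v$ is the least squared norm of an interpolant of $v$. Hence $v^T\mathbf K^{-1}v\lesssim S:=\sum_ir_i^{p-k}$ whenever $\|v\|_\infty\le1$. For $\alpha=\mathbf K^{-1}y$ we get $\alpha^T\mathbf K\alpha\lesssim S$. The Cauchy–Schwarz inequality also gives $\|\alpha\|_1=\operatorname{sign}(\alpha)^T\mathbf K^{-1}y\lesssim S$.

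Since $\Pr(r_i\le r)\lesssim nr^p$, whp all $r_i\ge n^{-3/p}$. For $k\le2p$, the same tail bound gives

$$E\big(r_i^{p-k}1\{r_i\ge n^{-3/p}\}\big)\lesssim n^{k/p-1}L.$$

Thus whp $S\le n^{k/p}L^{3/2}$, and the interpolant is feasible for both methods. ■

## Appendix D. Proof of Proposition 6

The proof has four steps. An accurate fit has knots in many cells. The smoothed noise has different peak heights in different cells. An accurate fit leaves most of these heights almost unchanged. This contradicts the optimality conditions.

Fix $\delta<\min(\kappa_0p,1/6)$ and an integer $M>(A+2)/\delta$. Derivatives of $K$ of order $M$ are $O(\sigma^{-M})$, so every fit satisfies

$$\|\Delta_u^M\hat f\|_\infty\le1/n\qquad\text{for }|u|\le\sigma n^{-\delta}.\tag{10}$$

Let $\sigma_0\in(\sigma/2,\sigma]$ be a power of two, and put

$$m=n\sigma_0^p,\qquad\bar m=\max(1,m),\qquad U=L^{1/4}\bar m^{1/2}.$$

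Since $\delta$ can be arbitrarily small, it suffices to show that whp no fit satisfies

$$D(\hat f)\le n^{-(p+8)\delta}/\bar m.\tag{11}$$

Partition $\mathbb T$ into $H$ equal cubic cells with side in $[2\sigma_0L,4\sigma_0L]$. Take the number of cells along each axis to be a multiple of three. Then $H\asymp(\sigma_0L)^{-p}$. Write $3Q$ and $5Q$ for the concentric enlargements of a cell $Q$. If $z\in Q$ and $x\notin3Q$, then $K(x-z)\lesssim e^{-L^2/2}$.

**Step 1: many cells contain knots.** Since $f_*$ is not constant, $2c_1:=\inf_{b\in\mathbb R}D(b)>0$. Let $\mathcal U$ be the union of the cells $Q$ for which $3Q$ contains a knot. Outside $\mathcal U$, the fit is within $1/n$ of its intercept. Hence

$$D(\hat f)\ge2c_1-|\mathcal U|-2/n.$$

Under (11), therefore, at least $c_2H$ cells contain a knot, where $c_2=3^{-p}c_1$. In particular $H\lesssim n$, so we need only consider $m\gtrsim L^{-p}$. This leaves $O(L)$ values of $\sigma_0$.

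**Step 2: the peaks of the noise are unequal.** Let $W(z)=\sum_i\psi_iK(x_i-z)$. We claim that whp, for all the remaining bandwidths,

- (a) at most $c_2H/2$ cells have $\sup_Q|W|>U+1$;
- (b) at least $n^{-\delta}H$ cells contain an observation $x_j$ with $|W(x_j)|\ge3U-1$.

Let $W_Q$ be the sum restricted to $x_i\in3Q$. It differs from $W$ by $o(1)$ on $Q$. Also $|\partial_\sigma W|\lesssim n/\sigma$, so it suffices to treat a grid of bandwidths with relative spacing $n^{-2}$.

Replace the sample by a Poisson process whose intensity is $n$ times the law of $(X,\varepsilon)$. This process has exactly $n$ points with probability of order $n^{-1/2}$. It is thus enough to prove the claims for $W_Q$, with thresholds $U$ and $3U$, for one $\sigma$ in the Poisson model, with failure probability $O(e^{-n^c})$.

The variable $W_Q(z)$ and the coordinates of $\sigma\nabla W_Q(z)$ are centered, and their cumulants of each fixed order are $O(m)$. Their moments of order $8p$ are therefore $O(\bar m^{4p})$. Morrey's inequality on subcubes of side comparable to $\sigma$ gives

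$$E\sup_Q|W_Q|^{8p}\lesssim\sigma^{-p}\int_QE\big(|W_Q|^{8p}+|\sigma\nabla W_Q|^{8p}\big)\lesssim L^p\bar m^{4p}.$$

Hence

$$\Pr\big(\sup_Q|W_Q|>U\big)\lesssim L^{-p}.\tag{12}$$

Let $\mathcal E_Q$ be the event that $|W_Q|\ge3U$ at some point of the process in $Q$. Fix a cube $Q_0\subset Q$ of diameter $\sigma_0$. The number of points with $X\in Q_0$ and $\varepsilon>0$ has mean $m_0\asymp m$. Superpose an independent Poisson process of such points, with proportional intensity and mean $v=8eU/\tau$. Call the resulting law $\Pr'$.

With probability at least $1/2$, the original field is bounded by $U$ on $Q$ and at least $v/2$ points are added. We have $K(x-z)\ge1/e$ for $x,z\in Q_0$. So at each added point, the new field is then at least $\tau v/(2e)-U=3U$. Thus $\Pr'(\mathcal E_Q)\ge1/2$.

The Kullback–Leibler divergence of $\Pr'$ from $\Pr$ is

$$\mathrm{KL}=(m_0+v)\log(1+v/m_0)-v\le v\log(1+v/m_0)\lesssim\sqrt L.$$

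For the last step, use the bound $v^2/m_0$ when $m\ge1$. When $m<1$, use $v\lesssim L^{1/4}$ and $m\gtrsim L^{-p}$. The entropy inequality

$$\Pr{}'(\mathcal E_Q)\log\big(1/\Pr(\mathcal E_Q)\big)\le\mathrm{KL}+\log2$$

now yields

$$\Pr(\mathcal E_Q)\ge e^{-C\sqrt L}\ge2n^{-\delta}.\tag{13}$$

Split the cells into $3^p$ equal classes, within each of which the sets $3Q$ are disjoint. The events within a class are independent. By (12), (13) and Chernoff's bound, the failure probability is $O(\exp(-cn^{-\delta}H))$. This proves the claim, because $H\gtrsim n^{\kappa_0p}L^{-p}$ and $\delta<\kappa_0p$.

**Step 3: few signs change in most cells.** Call observation $i$ *exposed* if $|\varepsilon_i|\le|\hat f(x_i)-f_*(x_i)|$. Put $t=\sigma_0n^{-\delta}$ and $h=n^{-3\delta}\bar m^{-1/2}\ge1/n$. Assume (11), which says that $D(\hat f)\le n^{-(p+2)\delta}h^2$.

By (6) and (10), $\|\zeta_t\|_1\lesssim h$. Averaging (7) over $|u|\le t$ gives

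$$d_{\hat f}(x)\lesssim\frac1n+\zeta_t(x)+\Big(t^{-p}\int_{|z-x|\le Mt}d_{\hat f}(z)^2\,dz\Big)^{1/2}.$$

Discard the cells with $\int_{5Q}d_{\hat f}^2>h^2t^p$. There are $O(n^{-2\delta}\sigma_0^{-p})$ of them. Recall that $|\varepsilon_i|\le2B$. So for a remaining cell $Q$, every exposed observation in $3Q$ belongs to

$$I=\{i:|\varepsilon_i|\le C(\zeta_t(x_i)+h)\},$$

where $C$ is a fixed constant.

The set $I$ depends on $\sigma_0$ and the data, but not otherwise on the fit. Moreover $E|I|\lesssim n(\|\zeta_t\|_1+h)$. By Markov's inequality, whp $|I|\le n^{1+\delta}(\|\zeta_t\|_1+h)$ for all $\sigma_0$. Under (11), this is $O(n^{1-2\delta}\bar m^{-1/2})$.

Discard also the cells for which $3Q$ contains more than $U/2$ observations from $I$. Their number is $O(|I|/U)=O(n^{-2\delta}\sigma_0^{-p})$. In total, $o(n^{-\delta}H)$ cells have been discarded. For each retained cell, $3Q$ contains at most $U/2$ exposed observations.

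**Step 4: optimality.** There are subgradients $\hat\psi_i\in\partial\rho_\tau(y_i-\hat f(x_i))$ such that the fitted coefficients maximize

$$b\sum_i\hat\psi_i+\sum_j\alpha_j\hat W(x_j),\qquad\text{where }\hat W(z)=\sum_i\hat\psi_iK(x_i-z),$$

over the $L_1$ ball. Consequently, $|\hat W|$ equals $\lambda:=\max_j|\hat W(x_j)|$ at every knot.

We have $\hat\psi_i=\psi_i$ unless $i$ is exposed. Also $|\hat\psi_i-\psi_i|\le1$ and $0\le K\le1+o(1)$. Hence $|\hat W-W|\le0.6U$ on every retained cell.

By Step 1 and (a), some retained cell contains a knot and has $\sup|W|\le U+1$. So $\lambda\le1.6U+1$. By (b), some retained cell gives $\lambda\ge2.4U-1$. Since $U\ge L^{1/4}\to\infty$, these bounds are incompatible. Therefore (11) cannot hold. ■

## Appendix E. Proof of Theorem 5

For achievability, let $0<\beta<\beta_\infty$. Take $\sigma=2^{-j}\asymp n^{-1/(2\beta+p)}$ and $s\in[n/2,n]$. The function $g=V_jf_*$ satisfies $\|g-f_*\|_2^2\lesssim n^{-\gamma(\beta)}$.

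The Fourier coefficients of $K$ are $\pi^{p/2}\sigma^pe^{-\pi^2\sigma^2|\xi|^2}$, which is of order $\sigma^p$ on the spectrum of $g$. So $\|g\|_{\mathcal H}^2\lesssim\sigma^{-p}$, and $g$ is feasible for (2). Also $g=K*\mu$ with $\|\mu\|_1\le\|\mu\|_2\lesssim\sigma^{-p}=o(n)$. Since $\sigma N$ grows polynomially, Lemma 9(i) gives a function that is feasible for (1) and uniformly within $1/n$ of $g$. By (5), for either method and any $\delta>0$, whp

$$R_n(\hat f)-R_n(f_*)\le n^{\delta-\gamma(\beta)}.\tag{14}$$

All feasible functions lie in the class $\mathcal G$ of functions whose Fourier coefficients are bounded by $Cne^{-\pi^2\sigma^2|\xi|^2/2}$. Truncate at $|\xi|\le L/\sigma$ and round the coefficients. This shows that $\mathcal G$ has supremum norm log covering number at most $H_0=L^C\sigma^{-p}$ at radius $1/n$. Bernstein's maximal inequality gives

$$EZ_{\mathcal G}(r)\lesssim\sqrt{rH_0/n}+H_0/n.$$

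Since $H_0/n\lesssim L^Cn^{-\gamma(\beta)}$, Lemma 10 yields $D(\hat f)\lesssim n^{\delta-\gamma(\beta)}$ whp. Hence both exponents are at least $\gamma(\beta_\infty)$.

For the converse, suppose that $\beta_\infty<\beta<\infty$. Then $f_*$ is not constant. Let $\kappa_0=1/(4\beta+2p)$, take $\delta<\kappa_0$, and fix an integer $M>\max(\beta,(A+2)/\delta)$. Since $f_*\notin B_2^\beta$, there are nonzero $u\to0$ with $\|\Delta_u^Mf_*\|_2\ge|u|^\beta$. For these $u$, put $n=\lfloor|u|^{-(2\beta+p)}\rfloor$, and consider any fit of (1).

If $\sigma\ge n^\delta|u|$, use (6) and (10), which is valid for all $\sigma\le1$. They give $|u|^\beta\lesssim1/n+D(\hat f)^{1/2}$. Hence $D(\hat f)\gtrsim n^{-\gamma(\beta)}$.

If $\sigma<n^\delta|u|$, then $\sigma\le n^{-\kappa_0}$ and $n\sigma^p\le n^{\gamma(\beta)+p\delta}$. By Proposition 6, whp all such fits have $e(\hat f)\ge n^{-\gamma(\beta)-(p+1)\delta}$.

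Letting $\delta\downarrow0$ and $\beta\downarrow\beta_\infty$ gives $\Gamma_1\le\gamma(\beta_\infty)$. ■

## Appendix F. Proof of Theorem 7

Take $(a,q_0)=(k,1)$ and $\sigma=1$, and let $0<\beta<\beta_k$. The proof of Lemma 11(i) did not use $k>p$. It therefore provides $g=\Lambda^{-k}\mu$ with $\|\mu\|_1\lesssim n^{\kappa(\beta)}$ and $\|g-f_*\|_2^2\le n^{-\gamma(\beta)}$.

Let $S_N$ be the orthogonal projection onto the frequencies $|\xi|\le N$. By Lemma 9(i), whp $S_Ng=K*\mu$ is feasible for $s=Cn^{\kappa(\beta)}\le n$, with $C$ large.

The bound (9) holds for some $\beta'>\beta$ and $q'=2k/(k+\beta')$. Since $k\ge p/2$, we have $\beta'q'\ge p\gamma(\beta')$. Hence

$$\|f_*-S_Nf_*\|_2^2\lesssim N^{-\beta'q'}\lesssim n^{-\gamma(\beta)}.$$

So $\|S_Ng-f_*\|_2^2\lesssim n^{-\gamma(\beta)}$, and (5) gives (14).

It remains to control $\mathcal G=\{S_N\Lambda^{-k}\mu:\|\mu\|_1\le s\}$, which contains all feasible functions. Take $k'>k$, and put $\omega'=p/(2k')<1$ and $S=sN^{k'-k}$. The class is the image of a subset of a $B_1^{k'}$ ball of radius $O(s)$ under $S_N\Lambda^{k'-k}$. This operator has $L_2$ norm $O(N^{k'-k})$. By (F3), $\mathcal G$ has $L_2$ log covering number $O((S/\eta)^{2\omega'})$.

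Let $\Theta\ge1$ be the largest ratio $\|T\|_{L_2(P_n)}/\|T\|_2$ over polynomials of degree $N$. We always have $\Theta\lesssim N^{p/2}$, so Lemma 9(ii) gives $E\Theta\lesssim1$.

Let $\mathcal R$ be the expected Rademacher supremum of $\{\ell_g:g\in\mathcal G,\ D(g)\le r\}$, and let $\hat r=\sup P_n\ell_g^2$ over the same set. Symmetrization and contraction give $EZ_{\mathcal G}(r)\le2\mathcal R$ and $E\hat r\lesssim r+\mathcal R$. Dudley's bound and Hölder's inequality give

$$\mathcal R\lesssim n^{-1/2}S^{\omega'}E\big(\Theta^{\omega'}\hat r^{(1-\omega')/2}\big)\lesssim n^{-1/2}S^{\omega'}(r+\mathcal R)^{(1-\omega')/2}.$$

With $\nu'=(S^{2\omega'}/n)^{1/(1+\omega')}$, it follows that $\mathcal R\lesssim\nu'+\nu'(r/\nu')^{(1-\omega')/2}$.

For $k'$ close enough to $k$, we have $\nu'\lesssim n^{\delta/2-\gamma(\beta)}$. Lemma 10 with $r_0=n^{\delta-\gamma(\beta)}$ and (14) now give $D(\hat f)\lesssim n^{\delta-\gamma(\beta)}$ whp. Let $\delta\downarrow0$ and $\beta\uparrow\beta_k$. ■

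## Appendix G. Proof of Corollary 8

If $f_*$ is bounded and of bounded variation, then $\|\Delta_u^2f_*\|_q^q\lesssim|u|$. So $f_*\in B_q^{1/q}$ for every $q\ge1$. This gives $\beta_\infty\ge1/2$ and $\beta_k\ge k/(2k-1)$ for $k\ge1$. The last row then follows from Theorem 7.

Now suppose that $f_*$ takes finitely many values, and that $f_*\in B_q^\beta$ with $\beta q>1$. For $M>\beta q$, the values of $\Delta_u^Mf_*$ lie in a fixed finite set. Hence

$$\|\Delta_u^Mf_*\|_1\lesssim\|\Delta_u^Mf_*\|_q^q\lesssim|u|^{\beta q}.$$

Thus $f_*\in B_1^{\beta q}\subset W^{1,1}$. Its gradient vanishes almost everywhere on each level set, so $f_*$ is constant. For nonconstant $f_*$, both lower bounds are therefore equalities. Theorems 1 and 5 give the remaining rows. ■
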